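\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{How Much Can Quantiles Add to the Mean?\\ Sharp Guaranteed Gains Near the Gaussian}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed quantile estimators interpolate between an empirical quantile and the sample mean. This paper asks how much asymptotic efficiency the best such estimator is guaranteed to gain over the mean, and how far the guarantee can be improved by using $k$ quantiles. All laws have finite variance and a continuous positive density, and the quantile levels and weights are tuned to the law. We first show that the family beats the mean at every such law except the Gaussian.

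We then consider the laws at squared Hellinger distance at least $\eps$ from the Gaussian with the same mean and variance. We find the smallest gain over these laws as $\eps\to0$, with exact constants and uniformly in $k$. For the original family it is asymptotic to $\eps^2/A_1^2$, where $A_1\approx1.21$ is an explicit integral. With $k$ quantiles and nonnegative weights it has order $\min(k^2\eps^2,\eps)$. With weights of either sign it is asymptotic to $4\eps\min\{k/\log\log(1/\eps),3\}$. Thus $(3+o(1))\log\log(1/\eps)$ quantiles with signed weights are necessary and sufficient to match the guarantee given by the Fisher information, while nonnegative weights reach at most one sixth of it.
\end{abstract}

\section{Introduction}

The idea of improving the sample mean by combining it with the median goes back to Laplace; see \citet{Stigler}, and \citet{ChanHe} and \citet{Damilano} for later treatments. \citet{MDE1} place this idea in a family of M-estimators that reaches every quantile level.

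Let $Y$ have mean $m$, finite variance, distribution function $F$ and a continuous positive density $f$. Given independent copies $Y_1,\dots,Y_n$, their estimator minimizes
\[
q\longmapsto\sum_{i=1}^n\Big\{|Y_i-q|-z(Y_i-q)+\frac h2(Y_i-q)^2\Big\},\qquad z\in\R,\quad h\ge0 .
\]
When the population minimizer is $q=F^{-1}(\tau)$, their formula for the asymptotic variance reads
\begin{equation}\label{eq:v}
v(\tau,h)=\frac{\Var\big(\sgn(Y-q)+hY\big)}{(2f(q)+h)^2}.
\end{equation}

For Gaussian data, $v(\tau,h)>\Var(Y)$ for all $(\tau,h)$, so nothing is gained over the mean. For the Laplace density $e^{-|y|}/2$, which has variance $2$, formula \eqref{eq:v} gives $v(\frac12,h)=1+h^2/(1+h)^2$, so the variance can be halved.\footnote{The minimum is $1$, attained at $h=0$. The value $0.667$ in Table~1 of \citet{MDE1} does not follow from \eqref{eq:v}.} From these two laws, \citet[Section~7.2]{MDE2} suggest that the mean remains optimal in the family under light tails. \citet{MDEO} study the same two laws with the empirical quantile as benchmark.

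The closest earlier work is that of \citet{Bradic}. They optimize the weights of a combination of losses, with and without a sign constraint, and show that for the mean and the median the constraint can remove the whole gain. These are computations for a given law, and they give no guarantee over a class of laws. Guarantees are known when the score function can be infinite-dimensional. Normal scores are at least as efficient as the mean \citep{ChernoffSavage}, and so is the optimal convex loss of \citet{Feng}. Those results do not say how much of the gain survives with one quantile, or with $k$.

This leaves the following question. If a law is at a given distance from the Gaussian, how much are $k$ well-chosen quantiles guaranteed to add to the mean?

\section{A Family of Mean--Quantile Estimators}

Let $\hat q_n(\tau)$ be the empirical quantile, and consider
\[
T_n=\lambda_0\bar Y_n+\sum_{j=1}^k\lambda_j\hat q_n(\tau_j),\qquad \sum_{j=0}^k\lambda_j=1 .
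\]
Put $q_j=F^{-1}(\tau_j)$. By the Bahadur representation \citep{Ghosh}, $T_n$ is asymptotically normal around $\lambda_0m+\sum_j\lambda_jq_j$, with asymptotic variance
\begin{equation}\label{eq:vk}
v=\Var\Big(\lambda_0Y+\sum_{j=1}^k\frac{\lambda_j}{f(q_j)}\1\{Y>q_j\}\Big).
\end{equation}
For $k=1$ and $\lambda_0=h/(2f(q_1)+h)$ this is \eqref{eq:v}. Nonnegative weights therefore extend the smoothed quantiles to $k$ levels, and signed weights also allow extrapolation.

As in \citet{MDE1}, the parameters are tuned to $f$, and each estimator is judged by its variance around its own limit. This is the relevant criterion for estimating a shift between two samples, where the limit cancels. We make no claim about estimating a prescribed quantile.

All comparisons below are invariant under changes of location and scale. We therefore work in the class $\cF$ of continuous, strictly positive densities with mean $0$ and variance $1$. The \emph{gains} over the mean are
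\[
G_k^+(f)=\sup_{\text{nonnegative weights}}\frac1v-1,\qquad
G_k(f)=\sup_{\text{real weights}}\frac1v-1,
\]
where the suprema also run over $\tau_1,\dots,\tau_k$. In particular $1+G_1^+(f)=1/\inf_{\tau,h}v(\tau,h)$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and write $\bar\Phi=1-\Phi$ and $\bar F=1-F$. We measure departure from normality by
\[
H^2(f)=\int(\sqrt f-\sqrt\varphi)^2\qquad\text{and}\qquad K(f)=\int f\log\frac f\varphi\ \ge\ H^2(f).
\]
The \emph{guaranteed gains} are
\[
\Gamma_k^+(\eps)=\inf_{f\in\cF,\ H^2(f)\ge\eps}G_k^+(f),\qquad
\Gamma_k(\eps)=\inf_{f\in\cF,\ H^2(f)\ge\eps}G_k(f).
\]

\section{Main Contributions}

We prove the following results for the class $\cF$. The equivalences hold as $\eps\to0$, uniformly in $k\ge1$.
\begin{itemize}
\item[i)] Every $f$ satisfies $G_1^+(f)\ge(e^{K(f)}-1)^2/\pi$. Hence the Gaussian is the only law in $\cF$ at which smoothed quantiles cannot beat the mean.
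\item[ii)] For nonnegative weights, $\Gamma_k^+(\eps)\sim\max_{0\le t\le1}(2t\eps-t^2A_k^2)$. The constants $A_k$ satisfy $A_1=\int(\Phi\bar\Phi-\varphi^2)^{1/2}$ and $k^2A_k^2\to\sqrt3\,\pi/2$.
\item[iii)] For signed weights, $\Gamma_k(\eps)\sim4\eps\min\{k/\log\log(1/\eps),\,3\}$.
\item[iv)] Each limit is matched by explicit perturbations of the Gaussian: a narrow hole in ii), and a tail perturbation or a Hermite perturbation in iii).
\end{itemize}

Section~\ref{sec:var} expresses the gains through one function attached to $f$. Section~\ref{sec:univ} proves i). Sections~\ref{sec:pos} and~\ref{sec:sign} prove ii) and iii) and give the examples. Section~\ref{sec:concl} concludes.

\section{Variational Representation}\label{sec:var}

\paragraph{Notation.}
The letter $C$ denotes an absolute constant that may change from line to line. We write $\|\cdot\|_p$ for the norm of $L^2(p)$ when $p$ is a density. Let $\cS_k$ be the set of step functions on $\R$ with at most $k$ jumps, and $\cS_k^+$ the subset of nondecreasing ones.

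For $p\in\cF$, project $\eta\in L^2(p)$ orthogonally onto the affine functions:
\[
\eta(y)=\alpha+\beta_p(\eta)\,y+e(y),\qquad V_p(\eta)=\|e\|_p^2 .
\]
We call $e$ the residual of $\eta$ under $p$. For $f\in\cF$ put
\[
L(x)=\int_x^\infty yf(y)\,dy=-\int_{-\infty}^xyf(y)\,dy,\qquad
\Delta=f-L,\qquad \Lambda(\eta)=\int\Delta\,d\eta .
\]
The function $L>0$ is the zero-bias density of \citet{Goldstein}. By Fubini's theorem, $\int L\,d\eta=\E[Y\eta(Y)]=\beta_f(\eta)$ for step functions and for monotone $\eta\in L^2(f)$.

\paragraph{The gains as suprema over step functions.}
In \eqref{eq:vk} we have $1/v=\max_{t\ge0}(2t-t^2v)$. Multiplying the function inside the variance by $t$ gives a function $hy+\eta(y)$ with $h+\int f\,d\eta=t$. Pairs $(h,\eta)$ with $h+\int f\,d\eta\le0$ give nonpositive values below and may be included. Hence
\begin{equation}\label{eq:score}
1+G_k(f)=\sup_{h\in\R,\ \eta\in\cS_k}\Big\{2h+2\int f\,d\eta-\Var\big(hY+\eta(Y)\big)\Big\}.
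\end{equation}
The same formula holds for $G_k^+$ with $h\ge0$ and $\eta\in\cS_k^+$. This is the score-matching form of the variance used by \citet{Feng}.

The expression in braces equals $1+2\Lambda(\eta)-V_f(\eta)-(h+\beta_f(\eta)-1)^2$. Optimizing over $h$ and over the scale of $\eta$ gives
\begin{align}
G_k(f)&=\sup_{\eta\in\cS_k}\frac{\Lambda(\eta)^2}{V_f(\eta)},\label{eq:G}\\
G_k^+(f)&=\sup_{\eta\in\cS_k^+}\big\{2\Lambda(\eta)-V_f(\eta)-(\beta_f(\eta)-1)_+^2\big\}
\ \le\ \sup_{\eta\in\cS_k^+}\frac{\Lambda(\eta)_+^2}{V_f(\eta)},\label{eq:Gp}
\end{align}
where constant $\eta$ are excluded from the ratios. The braces in \eqref{eq:Gp} are at least $2\Lambda(\eta)-\Var\eta(Y)$. Taking positive multiples of $\1_{(x,\infty)}$, we obtain
\begin{equation}\label{eq:one}
\Delta(x)\le\sqrt{G_1^+(f)\,F(x)\bar F(x)}\qquad(x\in\R).
\end{equation}

\paragraph{Recovering $f$ from $\Delta$.}
Since $L'=-xf$, the ratio $\rho=L/\varphi$ satisfies
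\begin{equation}\label{eq:rho}
\rho(x)=\rho(0)-\int_0^x\frac{t\,\Delta(t)}{\varphi(t)}\,dt,\qquad f=\rho\varphi+\Delta .
\end{equation}

\begin{lemma}\label{lem:inv}
Let $\Delta$ be continuous and compactly supported, with $\int\Delta=0$. Define $\rho$ and $f$ by \eqref{eq:rho}, choosing $\rho(0)$ so that $\int\rho\varphi=1$. If $f>0$, then $f\in\cF$ and $f-L=\Delta$.
\end{lemma}

\begin{proof}
We have $\int f=1$ and $(\rho\varphi)'=-xf$, and $\rho$ is bounded. Thus $\int xf=0$, $L=\rho\varphi$, and $\int x^2f=\int\rho\varphi=1$.
\end{proof}

We also need the fact that a step function cannot approximate a line too well.

\begin{lemma}\label{lem:step}
Let $\eta\in\cS_k$ and $e(y)=\eta(y)-\alpha-\beta y$, with $\alpha,\beta\in\R$. Then $|\beta|\le Ck\|e\|_\varphi$. If $\eta\in\cS_k^+$, then also $\sup_{[0,1]}|e|\le Ck\|e\|_\varphi$.
\end{lemma}

\begin{proof}
The jumps cut $[0,1]$ into at most $k+1$ intervals, of lengths $l_i$. Therefore
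\[
\int_0^1e^2\ge\frac{\beta^2}{12}\sum_i l_i^3\ge\frac{\beta^2}{12(k+1)^2}.
\]
If $\eta$ is nondecreasing, then $e(y')-2|\beta|\le e(x)\le e(y)+2|\beta|$ for $y'\in[-1,0]$, $x\in[0,1]$ and $y\in[1,2]$. Average over $y$ and $y'$.
\end{proof}

\section{Efficiency Gain at Every Non-Gaussian Law}\label{sec:univ}

\paragraph{Normal scores.}
Let $\Theta=\Phi^{-1}\circ F$ and $Z=\Theta(Y)\sim\mathcal N(0,1)$. Then
\[
\log\Theta'(Y)=\log\frac{f(Y)}{\varphi(Y)}+\frac{Z^2-Y^2}{2},
\]
which has expectation $K(f)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\int f(\Theta^{-1}(z))\,dz=\E\,\Theta'(Y)\ge e^{K(f)} .
\end{equation}
This step is classical; compare \citet{Gastwirth} and the transport arguments of \citet{Cordero}.

Put $\tilde\Delta=\Delta\circ\Theta^{-1}$. Since $\int L\,d\Theta=\E[YZ]=1-\frac12\E(Y-Z)^2$, inequality \eqref{eq:jensen} gives
\begin{equation}\label{eq:key}
\int\tilde\Delta(z)\,dz\ \ge\ e^{K(f)}-1+\tfrac12\E(Y-Z)^2 .
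\end{equation}

\begin{theorem}[Universal Gain]\label{thm:univ}
Every $f\in\cF$ satisfies $G_1^+(f)\ge(e^{K(f)}-1)^2/\pi$. In particular, if $f\ne\varphi$, then $v(\tau,h)<\Var(Y)$ for some $\tau\in(0,1)$ and some finite $h$.
\end{theorem}

\begin{proof}
The square $[-z,z]^2$ contains the disc of radius $z$. Comparing their Gaussian measures gives $4\Phi(z)\bar\Phi(z)=1-\mathbb P(|Z|\le|z|)^2\le e^{-z^2/2}$. By \eqref{eq:one},
\begin{equation}\label{eq:env}
\tilde\Delta(z)\le\tfrac12\sqrt{G_1^+(f)}\;e^{-z^2/4}.
\end{equation}
The right side has integral $(\pi G_1^+(f))^{1/2}$. Now apply \eqref{eq:key}.
\end{proof}

\paragraph{Interpretation.}
Once the quantile level is free, the weight of the tails does not decide whether smoothing can beat the mean. Every non-Gaussian law in $\cF$ allows a strict gain.

\section{Sharp Limits for Nonnegative Weights}\label{sec:pos}

Call a continuous, compactly supported function $s$ \emph{$k$-admissible} if $\int s\,d\eta\le V_\varphi(\eta)^{1/2}$ for all $\eta\in\cS_k^+$. Define
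\[
A_k=\sup\Big\{\int s:\ s\text{ is $k$-admissible}\Big\}.
\]
For $k=1$, admissibility means $s\le(\Phi\bar\Phi-\varphi^2)^{1/2}$. Hence
\[
A_1=\int_\R\sqrt{\Phi\bar\Phi-\varphi^2}\approx1.21 .
\]
Clearly $A_k\le A_1$. Also $A_k>0$, because Lemma~\ref{lem:step} gives $\eta(1)-\eta(0)\le CkV_\varphi(\eta)^{1/2}$, so a small bump supported in $(0,1)$ is admissible.

For $\eps,\delta>0$ let
\[
\Psi(\eps,\delta)=\max_{0\le t\le1}(2t\eps-t^2\delta)=
\begin{cases}\eps^2/\delta,&\eps\le\delta,\\ 2\eps-\delta,&\eps\ge\delta.\end{cases}
\]
This function increases in $\eps$, decreases in $\delta$, and is at least $\min(\eps,\eps^2/\delta)$. It satisfies $\Psi(c\eps,\delta/c)\le c^3\Psi(\eps,\delta)$ for $c\ge1$. So multiplying its arguments by factors near $1$ changes its value by a factor near $1$.

\begin{theorem}[Guaranteed Gain with Nonnegative Weights]\label{thm:pos}
As $\eps\to0$, uniformly in $k\ge1$,
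\[
\Gamma_k^+(\eps)\sim\Psi(\eps,A_k^2).
\]
Moreover, $k^2A_k^2\to P:=\sqrt3\,\pi/2$ as $k\to\infty$. The result also holds with $K$ in place of $H^2$ in the definition of $\Gamma_k^+$.
\end{theorem}

We prove two statements:
\begin{itemize}
\item[(a)] for fixed $k$, $\Gamma_k^+(\eps)\sim\eps^2/A_k^2$;
\item[(b)] along any sequence with $\eps\to0$ and $k\to\infty$, $\Gamma_k^+(\eps)\sim\Psi(\eps,P/k^2)$.
\end{itemize}
These imply the theorem. Choose $\eps_k\le k^{-3}$ so small that the ratio in (a) is within $1/k$ of $1$. Comparison with (b) gives $k^2A_k^2\to P$. Uniformity follows because every sequence has a subsequence along which $k$ is constant or tends to infinity.

The lower bounds will use only $K(f)\ge\eps$, and the examples will satisfy $H^2(f)\ge\eps$. Both distances are therefore covered.

\subsection{Lower Bounds}

\paragraph{Fixed $k$.}
Let $K(f)\ge\eps$ and $g^2=G_k^+(f)>0$. We may assume that $g\to0$. By \eqref{eq:key} and \eqref{eq:env}, $\E(Y-Z)^2\le Cg$.

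Take $\eta\in\cS_k^+$ with $V_\varphi(\eta)=1$. Lemma~\ref{lem:step} gives $|\beta_\varphi(\eta)|\le Ck$. Consequently
\[
\beta_f(\eta\circ\Theta)\le(\Var\eta(Z))^{1/2}\le Ck,\qquad V_f(\eta\circ\Theta)^{1/2}\le1+Ck\sqrt g .
\]
Insert $g\,\eta\circ\Theta$ in \eqref{eq:Gp}. For small $g$ the last term in the braces vanishes, and we get $2g\int\tilde\Delta\,d\eta\le(2+o(1))g^2$. By homogeneity,
\begin{equation}\label{eq:adm}
\int\tilde\Delta\,d\eta\le(1+o(1))\,g\,V_\varphi(\eta)^{1/2}\qquad\text{uniformly over }\eta\in\cS_k^+ .
\end{equation}

It remains to truncate $\tilde\Delta$. Let $\chi:\R\to[0,1]$ be continuous, compactly supported and equal to $1$ on $[-R,R]$. Given $\eta\in\cS_k^+$ with $\eta(0)=0$, let $\eta_R\in\cS_k^+$ agree with $\eta$ on $[-R,R]$ and satisfy $d\eta_R=\chi\,d\eta$. Then $|\eta_R|\le|\eta|$.

Write $\eta=l+e$, where $e$ is the residual under $\varphi$. Since $l(0)=-e(0)$, Lemma~\ref{lem:step} bounds both coefficients of the affine function $l$ by $Ck\|e\|_\varphi$. Moreover,
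\[
|\eta_R-l|\le|e|+2|l|\,\1\{|y|>R\}.
\]
Thus, for any $\kappa>0$, a large $R=R(k,\kappa)$ ensures $V_\varphi(\eta_R)^{1/2}\le(1+\kappa)V_\varphi(\eta)^{1/2}$ for all such $\eta$.

Applying \eqref{eq:adm} to $\eta_R$ shows that $\chi\tilde\Delta/((1+2\kappa)g)$ is $k$-admissible for small $g$. By \eqref{eq:key} and \eqref{eq:env},
\[
\eps\le\int\tilde\Delta\le(1+2\kappa)gA_k+g\int_R^\infty e^{-z^2/4}\,dz .
\]
Letting $R\to\infty$ and $\kappa\to0$ proves the lower bound in (a).

\paragraph{Growing $k$.}
We replace the normal score by an unbiased random step function. The device is dithered companding \citep{Akyol}. An unbiased Gaussian quantizer with the constant $P$ is already known; see \citet[Section~2.2]{Lin} and the work cited there. We give a direct construction with the properties we need.

Let $r(u)=\sqrt3\,\Phi^{-1}(u)$, and let $U$ be uniform on $(0,1)$ and independent of $Y$. Put $B(u)=\frac12-\{ku-U\}$, where the braces denote the fractional part. Define $\eta_U$ by
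\begin{equation}\label{eq:dither}
\eta_U(r(u))=r(u)+\frac1k\Big[r'(u)B(u)-\int_{1/2}^uB\,r''\Big],\qquad 0<u<1 .
\end{equation}
Differentiation shows that $\eta_U\in\cS_k^+$, with jumps $r'(u_j)/k$ at the points $r(u_j)$, where $u_j=(j-1+U)/k$. Hence the measure $d\eta_U$ averages over $U$ to Lebesgue measure. Since $\E B(u)=0$, we also have $\E\eta_U(z)=z$ for each $z$.

The function $r''$ has constant sign on each side of $\frac12$, so the bracket in \eqref{eq:dither} is at most $r'(u)$ in absolute value. For fixed $u$, the integral in it tends to zero uniformly in $U$ as $k\to\infty$, and $\E B(u)^2=\frac1{12}$. When $r(u)=z$ we have $r'(u)^2=6\pi e^{z^2/3}$. By dominated convergence, $d_k=\E(\eta_U(Z)-Z)^2$ satisfies
\[
k^2d_k\longrightarrow\frac{6\pi}{12}\,\E e^{Z^2/3}=P .
\]

For $0\le t\le1$, use $h=1-t$ and $\eta=t\,\eta_U\circ\Theta$ in the version of \eqref{eq:score} for $G_k^+$, and average over $U$. By \eqref{eq:jensen},
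\[
1+G_k^+(f)\ge2(1-t)+2te^{K(f)}-\E\big((1-t)Y+tZ\big)^2-t^2d_k .
\]
The expectation is at most $1$. Therefore $G_k^+(f)\ge\Psi(\eps,d_k)$ whenever $K(f)\ge\eps$. This proves the lower bound in (b).

\subsection{Matching Examples}

\paragraph{A Gaussian with a hole.}
Fix $\kappa\in(0,\frac14)$ and a continuous, compactly supported $s$ with $\int s=1$. Let $\zeta:\R\to[0,1-\kappa]$ be continuous, supported in $[0,1]$, and equal to $1-\kappa$ on $[\kappa,1-\kappa]$. For small $\gamma>0$ put
\[
\Delta(x)=\gamma s(x)-\varphi(0)\,\zeta(x/\omega),\qquad \omega=\frac{\gamma}{\varphi(0)\int\zeta}.
\]
Then $\int\Delta=0$. In this subsection, implied constants may depend on $s$, $\zeta$ and $\kappa$.

The construction of Lemma~\ref{lem:inv} gives $\rho=1+O(\gamma)$ uniformly. Hence, uniformly in $x$,
\[
\frac{f(x)}{\varphi(x)}=1-\zeta(x/\omega)+O(\gamma)\ \ge\ \frac\kappa2 ,
\]
and so $f\in\cF$. Integration over $[\kappa\omega,(1-\kappa)\omega]$ shows that $H^2(f)\ge(c_\kappa+o(1))\gamma$, where $c_\kappa=(1-2\kappa)(1-\sqrt\kappa)^2$. We choose $\gamma=(1+\kappa)\eps/c_\kappa$, so that $H^2(f)\ge\eps$ for small $\eps$.

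A nondecreasing step function cannot profit from the hole:
\begin{equation}\label{eq:hole}
\Lambda(\eta)\le\gamma\int s\,d\eta\qquad(\eta\in\cS_k^+).
\end{equation}
In the rest of this subsection, $e$ is the residual of $\eta\in\cS_k^+$ under $f$.

\paragraph{Fixed $k$.}
Choose $s$ so that $A_ks/(1+\kappa)$ is $k$-admissible. Split $\|e\|_\varphi^2$ into the integrals outside and inside $[0,\omega]$. Lemma~\ref{lem:step} gives
\[
\|e\|_\varphi^2\le(1+O(\gamma))V_f(\eta)+C\omega k^2\|e\|_\varphi^2 .
\]
Thus $V_\varphi(\eta)\le\|e\|_\varphi^2\le(1+o(1))V_f(\eta)$, uniformly in $\eta$. By \eqref{eq:Gp} and \eqref{eq:hole},
\[
G_k^+(f)\le(1+o(1))(1+\kappa)^2\gamma^2/A_k^2 .
\]
Letting $\kappa\to0$ completes the proof of (a).

\paragraph{Growing $k$.}
We use the Panter--Dite formula in the form of \citet[Theorem~6.2]{Graf}. If $p\ge0$ is integrable and has a finite moment of some order greater than $2$, then
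\[
N^2\inf_{S\subset\R,\ |S|\le N}\int\operatorname{dist}(y,S)^2p(y)\,dy\longrightarrow\frac1{12}\Big(\int p^{1/3}\Big)^3\qquad(N\to\infty).
\]
For $p=\varphi$ the limit is $P$. Apply the formula to $\varphi$ restricted to the complement of a small fixed interval $[0,\omega_0]$. A function $\eta\in\cS_k^+$ takes at most $k+1$ values away from its jumps. Hence, for large $k$ and small $\gamma$,
\[
V_f(\eta)\ge(1-\kappa)\beta^2P/k^2,\qquad\text{where }\beta=\beta_f(\eta)\ge0 .
\]

Take any smooth $s$. Then $\int s\,d\eta=\beta-\int s'e\le\beta+O(V_f(\eta)^{1/2})$. By \eqref{eq:hole}, it follows that $2\Lambda(\eta)\le2\gamma\beta+\kappa V_f(\eta)+O(\gamma^2)$. With $\delta=(1-\kappa)^2P/k^2$, formula \eqref{eq:Gp} yields
\[
G_k^+(f)\le\sup_{\beta\ge0}\big\{2\gamma\beta-\delta\beta^2-(\beta-1)_+^2\big\}+O(\gamma^2)\le\Psi(\gamma,\delta)+O(\gamma^2).
\]
As $\gamma$ and $\delta$ both tend to zero, $\gamma^2=o(\Psi(\gamma,\delta))$. Letting $\kappa\to0$ completes the proof of (b), and of Theorem~\ref{thm:pos}.\qed

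\paragraph{Interpretation.}
For the family of \citet{MDE1}, the guaranteed gain is asymptotic to $\eps^2/A_1^2\approx0.68\,\eps^2$. In particular, the exponent $2$ in Theorem~\ref{thm:univ} cannot be lowered near the Gaussian. With nonnegative weights, a guarantee of order $\eps$ requires at least of order $\eps^{-1/2}$ quantiles.

\section{Sharp Limits for Signed Weights}\label{sec:sign}

A single quantile with negative weight, placed inside the hole, gains an amount bounded away from zero as $\gamma\to0$. For signed weights the hardest laws are therefore different. When $k$ is small, their departure from normality is spread over many nearly uncorrelated parts of the tails.

\begin{theorem}[Guaranteed Gain with Signed Weights]\label{thm:sign}
As $\eps\to0$, uniformly in $k\ge1$,
\[
\Gamma_k(\eps)\sim4\eps\,\min\Big\{\frac{k}{\log\log(1/\eps)},\ 3\Big\}.
\]
\end{theorem}

Throughout the proof, $g$ is a positive parameter tending to zero. Define $b>0$, $\ell$ and $\mu$ by
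\[
\varphi(b)=g^2,\qquad \ell=\log(b^2)\sim\log\log(1/g),\qquad \mu(x)=\big((1+|x|)\varphi(x)\big)^{-1/2}.
\]
We use the elementary estimates
\begin{equation}\label{eq:mu}
\int_0^{|x|}\sqrt{t/\varphi(t)}\,dt\le C\mu(x),\qquad \sup_{|x|\le b}g\mu(x)\to0,\qquad\int\mu\varphi<\infty .
\end{equation}

Put $u=f/\varphi-1$ and $\nu=\rho-1$. By \eqref{eq:rho}, $u=\nu+\Delta/\varphi$ and $\nu'=-x\Delta/\varphi$. Therefore
\[
u^2\varphi=\frac{\Delta^2}{\varphi}-\frac{(\nu^2\varphi)'}{x}\qquad(x\ne0).
\]
Suppose that $1\le R\le b$ and $|\nu|\le Cg\mu$ on $[R,b]$. Then $\nu^2\varphi\le Cg^2/x$ there, and integration by parts gives
\begin{equation}\label{eq:iso}
\Big|\int_R^bu^2\varphi-\int_R^b\frac{\Delta^2}{\varphi}\Big|\le\frac{Cg^2}{R^2}.
\end{equation}
The same holds on $[-b,-R]$.

\subsection{Lower Bound}

We show that along any sequence $(f,k,g)$ with $G_k(f)\le g^2\to0$,
\begin{equation}\label{eq:goal}
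4H^2(f)\le(1+o(1))\,g^2\max\{\ell/k,\ 1/3\}.
\end{equation}
To deduce the lower bound, fix $\kappa\in(0,1)$ and let $g^2$ be $1-\kappa$ times the expression in Theorem~\ref{thm:sign}. Then $\ell\sim\log\log(1/\eps)$, and \eqref{eq:goal} shows that $G_k(f)\le g^2$ forces $H^2(f)<\eps$ for small $\eps$.

In proving \eqref{eq:goal} we may pass to subsequences. So we may assume that $k$ is constant or tends to infinity.

\paragraph{Step 1: $f$ is close to $\varphi$ on $[-b,b]$.}
The definition of $L$ gives $L(x)\ge x\bar F(x)$ for $x>0$ and $L(x)\ge|x|F(x)$ for $x<0$. By \eqref{eq:G},
\[
|\Delta(x)|\le g\sqrt{F(x)\bar F(x)}\le g\min\big\{1,\sqrt{L(x)/|x|}\big\}.
\]
Hence $|(\sqrt\rho)'|\le\frac g2\sqrt{|x|/\varphi}$ by \eqref{eq:rho}. Also $\rho(0)=\E|Y|/(2\varphi(0))\le C$. By \eqref{eq:mu}, on $[-b,b]$ we have
\[
\rho\le C\qquad\text{and}\qquad|\rho-\rho(0)|+|\Delta|/\varphi\le Cg\mu .
\]
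The mass of $f$ outside $[-b,b]$ is at most $(L(b)+L(-b))/b\le Cg^2/b$, and the same bound holds for $\varphi$. Integrating $f=\rho\varphi+\Delta$ over $[-b,b]$ now gives $|\rho(0)-1|\le Cg$. We conclude that
\begin{equation}\label{eq:close}
|u|+|\nu|\le Cg\mu=o(1)\ \text{ on }[-b,b],\qquad
4H^2(f)=(1+o(1))\int_{-b}^bu^2\varphi+o(g^2).
\end{equation}

\paragraph{Step 2: the tails.}
Fix $R\ge1$ and $M\ge1$. For $1\le j\le k$ let
\[
\theta_j=\sup\big\{\Lambda(\eta)^2:\ \eta\in\cS_j,\ \eta=0\text{ on }(-R,R),\ \|\eta\|_f\le1\big\}.
\]
By \eqref{eq:G}, $\theta_j\le g^2$. Define $D(x^2)=x\Delta(x)^2/\varphi(x)$ for $x\in[R,b]$, and $D=0$ beyond $b^2$.

Given $t\ge R^2$, take those points $x_i=\sqrt{t+iM}$, $0\le i<j$, that lie in $[R,b]$. Set $e_i=(x_i/\varphi(x_i))^{1/2}\,\1_{(x_i,\infty)}$, so that $\Lambda(e_i)^2=D(t+iM)$. On $[R,b]$ we have $\bar F(x)\le L(x)/x\le(1+o(1))\varphi(x)/x$. Therefore
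\[
0\le\E[e_i(Y)e_{i'}(Y)]\le(1+o(1))\,e^{-M|i-i'|/4}.
\]
Summing rows, the Gram matrix of the $e_i$ has norm at most $c_M+o(1)$, where $c_M=\coth(M/8)$. Testing with $\eta=\sum_i\Lambda(e_i)e_i$ gives, uniformly in $t$ and $j$,
\[
\sum_{i=0}^{j-1}D(t+iM)\le(c_M+o(1))\,\theta_j .
\]
Integrate this over an interval of length $M$. It follows that the integral of $D$ over any interval of length $jM$ in $[R^2,\infty)$ is at most $(c_M+o(1))M\theta_j$. Cutting $[R^2,b^2]$ into such intervals,
\[
\int_R^b\frac{\Delta^2}{\varphi}=\int_{R^2}^{b^2}\frac{D(t)}{2t}\,dt\le\frac{(c_M+o(1))\,\theta_j}{2}\Big(\frac M{R^2}+\frac\ell j\Big).
\]
The left tail is treated in the same way. With \eqref{eq:iso} and \eqref{eq:close}, this gives
\begin{equation}\label{eq:master}
4H^2(f)\le(1+o(1))\Big(\int_{-R}^Ru^2\varphi+c_M\theta_j\frac\ell j\Big)+\frac{CMg^2}{R^2}+o(g^2).
\end{equation}

If $k$ is constant, take $j=k$ and $R=1$. Every term other than the one containing $\ell$ is $O(g^2)$. Since $\ell\to\infty$, and $c_M\to1$ as $M\to\infty$, we obtain \eqref{eq:goal}. From now on, $k\to\infty$.

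\paragraph{Step 3: the centre.}
Using the indicator of an interval in \eqref{eq:G}, we find that $|\Delta(x)-\Delta(y)|\le Cg|x-y|^{1/2}$ on $[-b,b]$. By the Arzel\`a--Ascoli theorem and \eqref{eq:rho}, along a subsequence $\Delta/g$, $\nu/g$ and $u/g$ converge locally uniformly. Call the limits $\Delta_0$, $\nu_0$ and $u_0$. They satisfy
\[
u_0=\nu_0+\Delta_0/\varphi,\qquad \nu_0'=-x\Delta_0/\varphi .
\]
Since $\int_{-b}^bu\varphi=O(g^2)$, dominated convergence gives $\int u_0\varphi=0$.

By Step~1, $F\to\Phi$ and $L\to\varphi$ pointwise. Hence $V_f(\eta)\to V_\varphi(\eta)$ for every fixed step function $\eta$. Passing to the limit in \eqref{eq:G}, we get $|\int\Delta_0\,d\eta|\le V_\varphi(\eta)^{1/2}$.

Step functions are dense in $L^2(\varphi)$. So there is a function $\xi\in L^2(\varphi)$, orthogonal to $1$ and $y$, such that for all step functions $\eta$
\[
\int\Delta_0\,d\eta=\int\xi\eta\varphi,\qquad\text{and}\qquad J:=\|\xi\|_\varphi^2\le1 .
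\]
In particular $\Delta_0(x)=\int_x^\infty\xi\varphi$, and differentiation gives $u_0'=-\xi$. The Hermite expansion of $u_0$ therefore has no terms of degree $0$, $1$ or $2$. Differentiation multiplies the squared norm of the term of degree $i$ by $i$. Hence
\begin{equation}\label{eq:herm}
\int u_0^2\varphi\le J/3 .
\end{equation}

\paragraph{Step 4: the centre and the tails share the gain.}
Fix $\kappa>0$. Choose a step function $\eta_0$ with $\|\eta_0\|_\varphi=1$ and $(\int\xi\eta_0\varphi)^2\ge J-\kappa$, and let $k_0$ be its number of jumps. Take $R$ so large that $\|\eta_0\1\{|y|\ge R\}\|_\varphi\le\kappa$, and put $j=k-k_0\sim k$.

Let $\eta_1$ be any function in the definition of $\theta_j$. The Gram matrix of $(\eta_0,\eta_1)$ under $f$ has norm at most $1+\kappa+o(1)$. Applying \eqref{eq:G} to $\Lambda(\eta_0)\eta_0+\Lambda(\eta_1)\eta_1\in\cS_k$ gives
\[
\Lambda(\eta_0)^2+\Lambda(\eta_1)^2\le(1+\kappa+o(1))g^2 .
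\]
Thus $\theta_j\le(1-J+2\kappa+o(1))g^2$. Inserting this and \eqref{eq:herm} in \eqref{eq:master},
\[
\limsup\frac{4H^2(f)}{g^2\max\{\ell/k,1/3\}}\le J+c_M(1-J+2\kappa)+\frac{CM}{R^2}.
\]
Let $R\to\infty$, then $\kappa\to0$ and $M\to\infty$. This proves \eqref{eq:goal}.

\subsection{Matching Examples}

\paragraph{A tail perturbation, for $k\le3\log\log(1/\eps)$.}
Fix $\kappa>0$ and let $g^2=4(1+\kappa)\eps/\log\log(1/\eps)$. Put
\[
a=\log b,\qquad \chi(x)=\min\{1,(x-a)_+,(b-x)_+\},\qquad
\Delta(x)=g\,\sgn(x)\,\chi(|x|)\sqrt{\bar\Phi(|x|)} .
\]
Since $\Delta$ is odd, the construction of Lemma~\ref{lem:inv} applies with $\rho(0)=1$. The bound $\bar\Phi(x)\le\varphi(x)/x$ and \eqref{eq:mu} give $|u|+|\nu|\le Cg\mu$ on $[-b,b]$, and $u$ is constant on each side of this interval. Hence $f/\varphi\to1$ uniformly on $\R$. In particular $f\in\cF$, and $V_f(\eta)\sim V_\varphi(\eta)$ uniformly in $\eta$. By \eqref{eq:iso},
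\[
4H^2(f)\ge(2+o(1))\,g^2\int_{a+1}^{b-1}\frac{\bar\Phi}{\varphi}-O(g^2)=(1+o(1))\,g^2\ell .
\]
So $H^2(f)\ge\eps$ for small $\eps$.

Let $\eta\in\cS_k$, normalized so that $\int\eta\varphi=0$. Let $x_1<\dots<x_N$ be its jumps in $(a,\infty)$, and set $x_0=a$ and $x_{N+1}=\infty$. Write $p_i=\bar\Phi(x_i)$, and let $\eta_i$ be the value of $\eta$ on $(x_i,x_{i+1})$. Summation by parts gives
\[
\int_{(a,\infty)}\Delta\,d\eta=\sum_{i=0}^N\eta_i\big(\Delta(x_i)-\Delta(x_{i+1})\big).
\]
For $i<N$ and $d=x_{i+1}-x_i$, we have $p_i/p_{i+1}\ge e^{ad}\ge1+a^2d^2/2$. Since $\chi$ is $1$-Lipschitz,
\[
\frac{|\Delta(x_i)-\Delta(x_{i+1})|}{g}\le\chi(x_i)(\sqrt{p_i}-\sqrt{p_{i+1}})+d\sqrt{p_{i+1}}
\le\Big(\chi(x_i)+\frac{\sqrt2}a\Big)\sqrt{p_i-p_{i+1}} .
\]
The final bound also holds for $i=N$, and $\chi(x_0)=0$. Treat the left tail in the same way and apply the Cauchy--Schwarz inequality to both tails together:
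\[
\Lambda(\eta)^2\le g^2\Big(k\big(1+\sqrt2/a\big)^2+4/a^2\Big)\,\big\|\eta\,\1\{|y|>a\}\big\|_\varphi^2 .
\]
By Lemma~\ref{lem:step}, and because $k=O(a)$,
\[
\big\|\eta\,\1\{|y|>a\}\big\|_\varphi\le V_\varphi(\eta)^{1/2}\big(1+Ck\|y\,\1\{|y|>a\}\|_\varphi\big)=(1+o(1))V_\varphi(\eta)^{1/2}.
\]
Hence $G_k(f)\le(1+o(1))kg^2$ by \eqref{eq:G}. Letting $\kappa\to0$ gives the upper bound in this range of $k$.

\paragraph{A Hermite perturbation, for all $k$.}
Let $I(f)=\int f'^2/f$ be the Fisher information, taken to be infinite if $f$ is not absolutely continuous. When it is finite, $\Delta'=f'+xf$ integrates to zero against $1$ and $y$. Then $\Lambda(\eta)=-\int e\Delta'$, where $e$ is the residual of $\eta$ under $f$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CR}
G_k(f)\le\int\frac{(f'+xf)^2}{f}=I(f)-1 .
\end{equation}

Choose a smooth, compactly supported $w\neq0$ that is orthogonal to $1,y,y^2$ in $L^2(\varphi)$ and satisfies $\|w'\|_\varphi^2\le(3+\kappa)\|w\|_\varphi^2$. To obtain it, cut off $y^3-3y$ far from the origin, and correct the three moments with small multiples of three fixed bump functions.

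For small $t$, the density $f=(1+tw)\varphi$ belongs to $\cF$. As $t\to0$,
\[
4H^2(f)\sim t^2\|w\|_\varphi^2,\qquad I(f)-1\sim t^2\|w'\|_\varphi^2 .
\]
Choose $t$ with $H^2(f)=\eps$. Then $G_k(f)\le I(f)-1\le(12+4\kappa+o(1))\eps$ for every $k$. This completes the proof of Theorem~\ref{thm:sign}.\qed

\subsection{Efficiency Implications}

The Cram\'er--Rao bound allows a gain of $I(f)-1$ over the mean. Our two theorems show how many quantiles are needed to match its worst case.

\begin{corollary}[Number of Quantiles]
Let $\Gamma_*(\eps)=\inf\{I(f)-1:\ f\in\cF,\ H^2(f)\ge\eps\}$, and let $k=k(\eps)$. As $\eps\to0$:
\begin{enumerate}
\item $\Gamma_*(\eps)\sim12\eps$;
\item $\Gamma_k(\eps)\sim\Gamma_*(\eps)$ if and only if $\liminf k/\log\log(1/\eps)\ge3$;
\item $\Gamma_k^+(\eps)\le(\frac16+o(1))\Gamma_*(\eps)$, and $\Gamma_k^+(\eps)\sim\frac16\Gamma_*(\eps)$ if and only if $k\sqrt\eps\to\infty$.
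\end{enumerate}
\end{corollary}

\begin{proof}
The Hermite perturbation gives the upper bound in the first statement. The lower bound follows from \eqref{eq:CR} and Theorem~\ref{thm:sign} with $k\ge3\log\log(1/\eps)$. The other two statements then follow from the formulas in Theorems~\ref{thm:sign} and~\ref{thm:pos}.
\end{proof}

\paragraph{Remark.}
A loss factor of the form $\min\{1,k/\log(1/\eps)\}$ is known for a different problem, that of preserving the Hellinger distance between two given laws under $k$-level quantization \citep{Pensia}. The second logarithm here comes from the Gaussian tail. Its relevant part consists of about $\log(1/\eps)$ cells on which $x^2$ increases by a constant. In the hardest example each cell offers the same gain, while the $i$th cell contributes to $H^2$ in proportion to $1/i$.

\section{Conclusion}\label{sec:concl}

Among laws with finite variance and a continuous positive density, optimally tuned smoothed quantiles beat the mean everywhere except at the Gaussian. At small squared Hellinger distance $\eps$ from the Gaussian, their guaranteed gain is only about $0.68\,\eps^2$, against $12\eps$ for the information bound.

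There are two ways to enlarge the family, and they behave very differently. Adding quantiles with nonnegative weights raises the guarantee slowly, to at most $(2+o(1))\eps$. Dropping the sign constraint raises it at once to $(4+o(1))\eps/\log\log(1/\eps)$, and about $3\log\log(1/\eps)$ quantiles then close the remaining gap.

These results concern asymptotic variances with parameters tuned to the law, and the sharp constants are limits as $\eps\to0$. We have not studied how large a sample is needed to realize the gains with parameters chosen from the data.

\begin{thebibliography}{99}

\bibitem[Akyol and Rose(2012)]{Akyol}
E.~Akyol and K.~Rose. On constrained randomized quantization. arXiv:1206.2974, 2012.

\bibitem[Bradic et~al.(2011)]{Bradic}
J.~Bradic, J.~Fan, and W.~Wang. Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. \emph{J. R. Stat. Soc. Ser. B}, 73:325--349, 2011.

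\bibitem[Chan and He(1994)]{ChanHe}
Y.~M. Chan and X.~He. A simple and competitive estimator of location. \emph{Statist. Probab. Lett.}, 19:137--142, 1994.

\bibitem[Chernoff and Savage(1958)]{ChernoffSavage}
H.~Chernoff and I.~R. Savage. Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.}, 29:972--994, 1958.

\bibitem[Cordero-Erausquin(2002)]{Cordero}
D.~Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.}, 161:257--269, 2002.

\bibitem[Damilano and Puig(2004)]{Damilano}
G.~Damilano and P.~Puig. Efficiency of a linear combination of the median and the sample mean: the double truncated normal distribution. \emph{Scand. J. Statist.}, 31:629--637, 2004.

\bibitem[Feng et~al.(2024)]{Feng}
O.~Y. Feng, Y.-C. Kao, M.~Xu, and R.~J. Samworth. Optimal convex $M$-estimation via score matching. arXiv:2403.16688, 2024.

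\bibitem[Gastwirth and Wolff(1968)]{Gastwirth}
J.~L. Gastwirth and S.~S. Wolff. An elementary method for obtaining lower bounds on the asymptotic power of rank tests. \emph{Ann. Math. Statist.}, 39:2128--2130, 1968.

\bibitem[Ghosh(1971)]{Ghosh}
J.~K. Ghosh. A new proof of the Bahadur representation of quantiles and an application. \emph{Ann. Math. Statist.}, 42:1957--1961, 1971.

\bibitem[Goldstein and Reinert(1997)]{Goldstein}
L.~Goldstein and G.~Reinert. Stein's method and the zero bias transformation with application to simple random sampling. \emph{Ann. Appl. Probab.}, 7:935--952, 1997.

\bibitem[Graf and Luschgy(2000)]{Graf}
S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Lecture Notes in Mathematics 1730. Springer, 2000.

\bibitem[Lin et~al.(2026)]{Lin}
H.~Lin, V.~Mirrokni, and D.~P. Woodruff. Pairwise-independent dithering for single-stage Hadamard quantization. arXiv:2608.02564, 2026.

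\bibitem[Maanan et~al.(2025a)]{MDE1}
S.~Maanan, A.~Dermoune, and A.~El~Ghini. Smoothed quantile estimation via interpolation to the mean. arXiv:2510.26447, 2025.

\bibitem[Maanan et~al.(2025b)]{MDE2}
S.~Maanan, A.~Dermoune, and A.~El~Ghini. Interpolated quantile estimation: a unified framework bridging quantiles and the mean. arXiv:2512.19187, 2025.

\bibitem[Maanan et~al.(2026)]{MDEO}
S.~Maanan, A.~Dermoune, A.~El~Ghini, and D.~Ounaissi. Robust interpolated quantile estimators: asymptotic theory and efficiency. arXiv:2607.26714, 2026.

\bibitem[Pensia et~al.(2022)]{Pensia}
A.~Pensia, V.~Jog, and P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765, 2022.

\bibitem[Stigler(1973)]{Stigler}
S.~M. Stigler. Laplace, Fisher, and the discovery of the concept of sufficiency. \emph{Biometrika}, 60:439--445, 1973.

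\end{thebibliography}
\end{document}
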